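# How Smoothness Makes Out-of-Distribution Detection Learnable for Transformers: Exact Conditions and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

For transformers trained on in-distribution (ID) data alone, out-of-distribution (OOD) detection is known to be PAC learnable in the separate space only when the set of inputs is finite. We study continuous inputs under a relative margin. We assume that some transformer of a fixed architecture, with bounded weights, gives each outlier a score that misses the range of ID scores by a fraction $a$ of that range. The range may be arbitrarily small, so outliers may be arbitrarily close to ID data.

For a class of activations that includes the common ones, we prove that detection is learnable at every model size if and only if $a>0$ and the activation is infinitely differentiable. With GELU or SiLU, $K$ classes, input dimension $d$ and $n$ samples, the minimax risk for small $a$ is $\Theta(\min\{1,Ka^{-d/2}/n\})$. With ReLU, no algorithm beats a coin flip, whatever $a$ and $n$ are. We also bound the effect of ID–OOD overlap. The main tool extends Dudley's approximation theorem for convex bodies, with its optimal exponent, to all smooth families definable in a polynomially bounded o-minimal structure.

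## 1 Introduction

A deployed classifier meets inputs that belong to none of its training classes. OOD detection asks it to reject these while accepting ID inputs, although only ID data are available for training. Transformers are a standard backbone for this task. Fang et al. (2022) gave the task a PAC formulation, and we use its detection part.

**Definition 1.1** (after Fang et al., 2022). A *domain* consists of an ID distribution on $\mathcal X\times\{1,\dots,K\}$ and an OOD distribution on $\mathcal X$. A possibly randomized algorithm $\mathbf A$ maps $n$ independent ID samples to a rule that accepts or rejects each input. Let $R_I$ be its expected probability of rejecting an ID input, and $R_O$ that of accepting an OOD input. The minimax risk of a space $\mathcal D$ of domains is
$$\mathfrak r_n(\mathcal D)=\inf_{\mathbf A}\ \sup_{D\in\mathcal D}\ \sup_{\alpha\in[0,1]}\big[(1-\alpha)R_I+\alpha R_O\big].$$
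OOD detection is *learnable* in $\mathcal D$ if $\mathfrak r_n(\mathcal D)\to0$.

A coin flip has risk $1/2$. Like Garov and Chaudhuri (2025), we allow any measurable rule as output. Accepted inputs can be labeled by any ID classifier, and rejection adds at most $R_I$ to its error.

Zhou et al. (2024) brought the PAC theory to ReLU transformers. They work in the *separate space*, which consists of the domains whose ID and OOD supports are disjoint.

**Theorem 1.2** (Zhou et al., 2024, informal). OOD detection is learnable for transformers in the separate space if and only if $|\mathcal X|<\infty$.

They ask whether finiteness can be removed and what the exact order of the error is. They also ask whether newer architectures such as Llama admit milder conditions, and how to handle overlap (their Remark B.4 and Appendices C and H).

More capacity alone does not help, because the separate space on $\mathbb R^d$ is not learnable by any rule (Garov and Chaudhuri, 2025). The known PAC guarantees for network-based detection on infinite domains fix a scale in advance, through a minimum distance between supports or a condition on densities. Such assumptions exclude outliers that are very close to ID data but break a pattern that the network can see. This leads to our question:

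> *If a transformer can tell outliers from ID data, with a margin that is only relative to the spread of its ID scores, when can a detector be learned from ID data alone, and at what rate?*

Our **main contributions** are as follows.

**(1)** We give a necessary and sufficient condition: the margin must be positive and the activation smooth (Theorem 3.1). In this sense Llama-type blocks do admit milder conditions than ReLU blocks.

**(2)** We determine the minimax risk as a function of the margin, the number of classes and the sample size (Theorem 3.2). On finite input sets, the required model size is independent of $|\mathcal X|$ (Theorem 3.4). With overlap, we determine the limiting risk up to constants (Theorem 3.5).

**(3)** We prove an optimal multiplicative approximation theorem for nonlinear families of functions (Theorem 3.3). It applies to families that span infinite-dimensional spaces, and even to some that are nowhere analytic.

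## 2 Notations and preliminaries

**Notations.** An input is a sequence of $\tau$ tokens in $[0,1]^{\hat d_0}$. Thus $\mathcal X=[0,1]^d$ with $d=\hat d_0\tau$. We write $\|\cdot\|$ for the Euclidean norm and $|I|$ for the length of an interval. The set $\mathcal X_k$ is the support of ID class $k$, and is empty if that class has probability zero. The set $S_k$ consists of the training inputs with label $k$. *Smooth* means $C^\infty$.

**The transformer hypothesis space.** We use the architecture of Zhou et al. (2024), with a general activation $\sigma$ and a trainable position encoding. The input is embedded as $\mathbf h=W_Ex+W_P\in\mathbb R^{\hat d\times\tau}$. Each of $l$ blocks applies
$$\mathbf h\mapsto\mathbf h+\sum_{i=1}^hW_O^iW_V^i\mathbf h\,\mathrm{softmax}\big[(W_K^i\mathbf h)^\top W_Q^i\mathbf h\big],$$
followed by
$$\mathbf h\mapsto\mathbf h+W_2\,\sigma(W_1\mathbf h+b_1\mathbf 1^\top)+b_2\mathbf 1^\top .$$
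The budget $m=(\hat d,h,m_h,m_V,r)$ lists the model width, the number of heads, the key and value dimensions, and the feed-forward width.

The logits are $f^k=W_{4,k}(W_{3,k}\mathbf h+b_{3,k})^\top+b_{4,k}$, and the score is $s_\theta(x)=E(f^1,\dots,f^K)$. Unless stated otherwise, $E$ is the energy score $\log\sum_k e^{f^k}$. The parameter $\theta$ ranges over the box $\Theta$ in which every entry has absolute value at most $B$.

**Tame functions.** Fix a polynomially bounded o-minimal structure that contains the restricted analytic functions. Here *o-minimal* means that every definable subset of $\mathbb R$ is a finite union of points and intervals. *Polynomially bounded* means that every definable function of one variable grows at most polynomially. We call a continuous function on $\mathbb R^p$ *tame* if its restriction to every compact box is definable.

The smallest such structure, $\mathbb R_{\rm an}$, already covers the usual activations:

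- ReLU, leaky ReLU, squared ReLU, ELU and hard-swish are tame and not smooth.
- GELU, SiLU, tanh and softplus are tame and smooth.

Larger structures contain quasianalytic Denjoy–Carleman functions, some of which are nowhere analytic (Rolin, Speissegger and Wilkie, 2003). If $\sigma$ and $E$ are smooth and tame, so is $(\theta,x)\mapsto s_\theta(x)$.

**Definition 2.1** (Rounded hull). For nonempty $A\subseteq\mathcal X$, let $I_\theta(A)$ be the smallest closed interval containing $s_\theta(A)$. For $a\ge0$, put
$$\mathrm{Hull}_a(A)=\big\{x\in\mathcal X:\ \mathrm{dist}\big(s_\theta(x),I_\theta(A)\big)\le a\,|I_\theta(A)|\ \text{ for all }\theta\in\Theta\big\}.$$
Put $\mathrm{Hull}_a(\emptyset)=\emptyset$. The hull is closed, contains $A$, and increases with both $A$ and $a$.

**Definition 2.2** (Relatively separate space). The space $\mathcal D^a$ consists of the domains whose OOD distribution gives mass zero to $\bigcup_k\mathrm{Hull}_a(\mathcal X_k)$.

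The separating transformer is unknown, and it may depend on the outlier and on the class. For example, suppose that ID data satisfy $|s_\theta-c|\le\lambda$ and outliers satisfy $|s_\theta-c|>(1+2a)\lambda$. This domain lies in $\mathcal D^a$ for every $\lambda\ge0$, even if the two supports touch.

For the architectures in Theorem 3.2(ii), supports at distance $\gamma$ give a domain in $\mathcal D^a$ whenever $a<\gamma^2/(4d)$ (Lemma C.2). So the spaces $\mathcal D^a$ exhaust the separate space as $a\downarrow0$.

## 3 Theoretical results

### 3.1 OOD detection in the relatively separate space

**Conditions for learning with transformers.** Our first theorem identifies the learnable cases.

**Theorem 3.1** (Necessary and sufficient condition). Let $\sigma$ be tame and not affine, and let $a\ge0$. OOD detection is learnable in $\mathcal D^a$ for every depth, budget and weight bound if and only if
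$$a>0\quad\text{and}\quad\sigma\in C^\infty .$$
If either condition fails, then $\mathfrak r_n(\mathcal D^a)=1/2$ for all $n$ and all depths $l\ge1$, once $\hat d$, $r$ and $B$ exceed constants depending only on $\sigma$ and $\hat d_0$. For ReLU, $\hat d\ge2$, $r\ge3$ and any $B>0$ suffice.

Supervised learning shows no such difference, since every fixed definable architecture has finite sample complexity (Kratsios et al., 2026).

**Extent of learnability.** The *hull detector* accepts $x$ exactly when $x\in\bigcup_k\mathrm{Hull}_a(S_k)$. It attains the optimal rate.

**Theorem 3.2** (Minimax rate). Let $\sigma$ be smooth and tame.

(i) Let $E$ be any smooth tame score. There is a constant $C$, depending only on the hypothesis space, such that for all $a>0$, all $n$ and every domain in $\mathcal D^a$, the hull detector has
$$R_O=0,\qquad R_I\le\frac{CK(1+1/a)^{d/2}}{n+1}.$$
If the ID inputs lie in a definable set $Y$ of dimension $q\ge1$, then $d$ can be replaced by $q$, with $C$ depending also on $Y$. The detector need not know $Y$.

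(ii) Let $E$ be the energy score. Suppose that $\sigma$ is not affine on $(-B,B)$, and that $l\ge1$, $\hat d\ge\hat d_0+1$ and $r\ge2\hat d_0$. For $0<a\le1/(36d)$,
$$\mathfrak r_n(\mathcal D^a)\ge\frac1{24}\min\Big\{1,\frac{K(9ad)^{-d/2}}{n}\Big\}.$$

Part (i) cannot come from a Lipschitz covering of $\Theta$. Such a covering controls additive errors, whereas $|I_\theta(A)|$ may be arbitrarily small, and it exists for ReLU as well. We need a multiplicative approximation instead.

**Theorem 3.3** (Nonlinear Dudley theorem). Let $f:\mathbb R^p\times\mathbb R^d\to\mathbb R$ be smooth and tame. Let $\Theta\subset\mathbb R^p$ be a compact box, and let $Y\subseteq[0,1]^d$ be definable of dimension $q\ge1$. There is a constant $C$ with the following property.

For every $\varepsilon\in(0,1)$ and every finite family $g_i=c_if(\theta_i,\cdot)$, with $c_i\in\mathbb R$ and $\theta_i\in\Theta$, there is an index set $T$ with $|T|\le C\varepsilon^{-q/2}$ such that
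$$\max_{i\in T}|g_i(x)|\ \ge\ (1-\varepsilon)\max_i|g_i(x)|\qquad\text{for all }x\in Y.$$

The constant does not depend on the size of the family or on the multipliers $c_i$. The exponent is optimal for $Y=[0,1]^d$, since a smaller one would improve Theorem 3.2(i) beyond the lower bound (ii). The proof is in Appendix A.

### 3.2 OOD detection in other prior-unknown spaces

**Finite input sets.** The capacity bounds of Zhou et al. (2024) grow with the number of possible inputs. A relative margin removes this dependence.

**Theorem 3.4.** Let $\sigma$ and $E$ be smooth and tame, and let $a>0$. Consider the domains in $\mathcal D^a$ supported on a known finite set $\mathcal X_0\subset\mathcal X$. The guarantee of Theorem 3.2(i) with exponent $d/2$ is attained, up to the constant, by a rule that evaluates at most $CK(1+1/a)^{d/2}$ transformers from the hypothesis space and compares each score with an interval. The constants do not depend on $\mathcal X_0$ or $n$.

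**Overlapping distributions.** Call $x$ *$(a,\eta)$-separated* if there are Borel sets $A_1,\dots,A_K$, which may depend on $x$, such that

- a random ID pair $(x',k)$ has $x'\in A_k$ with probability at least $1-\eta$;
- $x\notin\bigcup_k\mathrm{Hull}_a(A_k)$.

Let $\mathcal D^{a,\eta}$ consist of the domains in which almost every outlier is $(a,\eta)$-separated. Outliers may now lie inside the ID support.

**Theorem 3.5.** Under the assumptions of Theorem 3.2(ii), for $\eta>0$ and $n\ge2$,
$$\frac13\min\{1,K(9ad)^{-d/2}\eta\}\ \le\ \mathfrak r_n(\mathcal D^{a,\eta})\ \le\ CKa^{-d/2}\Big(\eta+\frac{\log n}n\Big).$$

The upper bounds of this section are proved in Appendix B. The lower bounds and Theorem 3.1 are proved in Appendix C.

## 4 Perspective of generating rounded outliers

The GROD algorithm of Zhou et al. (2024) finds extreme ID points along learned projections and moves them outward to make synthetic outliers. The projections are fitted to the same sample. They could therefore overfit and declare typical ID inputs to be outliers.

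Theorem 3.2 bounds this danger when the outward step is proportional to the observed range. Call an input a *candidate outlier* if, for each class, some transformer scores it outside that class's sample range by more than a fraction $a$ of the range. The candidates are exactly the inputs that the hull detector rejects.

With a smooth tame activation, all candidates together have expected ID mass at most $CK(1+1/a)^{d/2}/(n+1)$. This holds however the network was trained within $\Theta$. With ReLU, every input whose first coordinate is new is a candidate (Lemma C.3). With $a=0$, every unseen input is a candidate (Lemma C.2).

## 5 Related works

**Theory of OOD detection.** Fang et al. (2022) and Lee, Mehrotra and Zampetakis (2025) obtain guarantees under density assumptions. Garov and Chaudhuri (2025) treat far-OOD, Hölder and convex domain spaces, and show that convexity does not give uniform learnability.

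The hull detector is a closure algorithm in the sense of Natarajan (1987), like the maximal zero-OOD-risk procedure of Garov and Chaudhuri. Its leave-one-out analysis is standard. So is the link between one-sided learning and star-shaped configurations (Kivinen, 1995; Hanneke and Yang, 2015). Ben-David et al. (2026) characterize proper positive-only learning. Our contribution is to determine how large these configurations can be for transformers. Monitors based on enlarged ranges of network outputs were proposed by Henzinger, Lukina and Schilling (2020).

**Approximation and tame geometry.** The exponent in Theorem 3.3 goes back to Dudley (1974) and Bronshtein and Ivanov (1975). Agarwal, Har-Peled and Varadarajan (2004) obtain multiplicative approximations for polynomial families by linearization. Brudnyi and Yomdin (2013) study norming sets for finite-dimensional linear spaces. Transformer scores do not in general lie in such a space.

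Our proof borrows several ideas. The reduction to a Weierstrass polynomial follows Denef and van den Dries (1988). We carry it out on formal series, because preparation can fail in quasianalytic rings (Parusiński and Rolin, 2014). Our stars correspond to the tropically nonsingular matrices of Develin, Santos and Sturmfels (2005). Combining duality with nets follows Alon and Kleitman (1992), and the final covering step adapts Dudley's argument.

## 6 Conclusion

Under a relative margin, transformers with smooth tame activations admit distribution-free OOD detection on continuous inputs, with optimal risk of order $Ka^{-d/2}/n$. A single nonsmooth point in the activation makes the corresponding problem impossible.

The results are statistical. The constant $C$ is not effective, and its dependence on depth, budget and $B$ remains open. Testing membership in the hull is a nonconvex optimization problem, and we make no claim about gradient training.

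## A Proof of Theorem 3.3

We use the following published facts about our structure.

**(F1)** A definable family of nonempty sets has a definable choice function. Derivatives of definable functions are definable. For each $k$, a definable function of one variable is $C^k$ outside a finite set. The germs at $0^+$ of such functions form a field (van den Dries, 1998).

**(F2)** Every nonzero definable germ at $0^+$ is asymptotic to $ct^\rho$ for some $c\ne0$ and $\rho\in\mathbb R$ (Miller, 1994). This is where polynomial boundedness enters.

**(F3)** A definable family of sets has finite VC dimension (Laskowski, 1992). For a set system of VC dimension $v$ with a probability measure, some set of size bounded in terms of $v$ and $\delta$ meets every member of measure at least $\delta$ (Haussler and Welzl, 1987).

**(F4)** For a definable family of subsets of $[-1,1]^M$ of dimension at most $q$, there is $J$ such that each member is the union of the images of at most $J$ maps $(0,1)^q\to\mathbb R^M$. These maps are $C^2$, and all their partial derivatives of order at most two are bounded by $1$ in absolute value. This is the uniform Yomdin–Gromov theorem (Pila and Wilkie, 2006, Section 5; see also Bhardwaj and van den Dries, 2022).

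For $\Lambda>1$, a *$\Lambda$-star of size $N$* for $f$ consists of points $\theta_i,x_i$ and real weights $u_i,w_i$, for $i\le N$, such that
$$|u_iw_if(\theta_i,x_i)|=1,\qquad |u_iw_jf(\theta_i,x_j)|\le1/\Lambda\quad(i\ne j).$$
We first bound a formal version of stars, and then real stars with large $\Lambda$. This gives a constant-factor approximation, which we finally sharpen to $1-\varepsilon$.

**A valued field.** For a definable germ $g\sim ct^\rho$, put $|g|_v=2^{-\rho}$, and put $|0|_v=0$. This is a non-Archimedean absolute value on the field of germs, and it is trivial on $\mathbb R$. Let $\mathbb K$ be the completion, and let
$$\mathcal O=\{|\cdot|_v\le1\},\qquad\mathfrak m=\{|\cdot|_v<1\}.$$

Let $b,\theta,x$ be finite tuples of variables. A series $F\in\mathbb R[b][[\theta,x]]$ converges when the entries of $b$ lie in $\mathcal O$ and those of $\theta,x$ lie in $\mathfrak m$. Evaluation at such a point is a ring homomorphism to $\mathcal O$, so units take values of absolute value one.

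Write $\omega=(b,\theta)$. A *formal star* for $F$ consists of such points $\omega_i,x_i$ and weights $u_i,w_i\in\mathbb K$ with
$$|u_iw_iF(\omega_i,x_i)|_v=1,\qquad|u_iw_jF(\omega_i,x_j)|_v<1\quad(i\ne j).$$
Restricting a star of either kind to a subset of its indices gives a star.

**Lemma A.1.** For every $F\in\mathbb R[b][[\theta,x]]$, the sizes of formal stars for $F$ are bounded.

*Proof.* We induct on the number $d$ of $x$-variables, allowing any number of $b$- and $\theta$-variables.

If $d=0$, there is no star of size two. Indeed, the product of its two diagonal entries would equal the product of its two off-diagonal entries.

Let $d\ge1$ and write $x=(x',y)$. Write $F=\sum_\alpha c_\alpha x^\alpha$, with $c_\alpha$ in the Noetherian ring $\mathbb R[b][[\theta]]$. Choose an integer $e\ge1$ such that the $c_\alpha$ with $|\alpha|<e$ generate the ideal of all the $c_\alpha$.

An invertible real linear change of $x$ acts invertibly on the coefficients of each degree. It therefore preserves this property of $e$. It also preserves $\max_{|\alpha|=s}|c_\alpha(\omega)|_v$ for each $s$ and $\omega$. Now fix a formal star.

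*Step 1: choose coordinates.* For each $i$, the number $\mu_i=\max_{|\alpha|<e}|c_\alpha(\omega_i)|_v$ is positive, because $F(\omega_i,x_i)\ne0$. Let $s<e$ be the least degree in which this maximum is attained.

Divide the degree-$s$ part of $F(\omega_i,\cdot)$ by a coefficient of absolute value $\mu_i$, and reduce modulo $\mathfrak m$. This gives a nonzero form of degree $s$ over a field of characteristic zero. The form is nonzero at some point $(\nu,1)$ with $\nu\in\{0,\dots,e-1\}^{d-1}$.

There are at most $e^d$ pairs $(s,\nu)$. Keeping at least a fraction $e^{-d}$ of the indices, we may assume that the pair is the same for all $i$. Substitute $x'+\nu y$ for $x'$, and transform the points $x_j$ accordingly. Let $\beta_0$ be the exponent of the monomial $y^s$. Then, for every $i$,
$$|c_{\beta_0}(\omega_i)|_v=\mu_i,\qquad|c_\beta(\omega_i)|_v<\mu_i\quad(|\beta|<s).\tag{1}$$

*Step 2: reduce to a polynomial in $y$.* For $|\alpha|\ge e$, write $c_\alpha=\sum_{|\beta|<e}a_{\alpha\beta}c_\beta$. Then
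$$F=\sum_{|\beta|<e}c_\beta F_\beta,\qquad F_\beta=x^\beta+\sum_{|\alpha|\ge e}a_{\alpha\beta}x^\alpha .$$
For $|\beta|<e$ with $\beta\ne\beta_0$, introduce a variable $\lambda_\beta$. Treat it as a $\theta$-variable if $|\beta|<s$, and as a $b$-variable otherwise. Call the enlarged tuples $\omega'=(b',\theta')$, and put
$$F'=F_{\beta_0}+\sum_{\beta\ne\beta_0}\lambda_\beta F_\beta .$$
By (1), the values $\lambda_\beta=c_\beta(\omega_i)/c_{\beta_0}(\omega_i)$ lie in $\mathfrak m$ or $\mathcal O$ as required. They extend $\omega_i$ to a point $\omega_i'$ with $F(\omega_i,\cdot)=c_{\beta_0}(\omega_i)F'(\omega_i',\cdot)$. Absorbing this factor into $u_i$ gives a star for $F'$.

The ring $\mathcal R=\mathbb R[b'][[\theta',x']]$ is complete for the ideal $\mathfrak b=(\theta',x')$. We have $F'=L+y^sV$, where $L$ is a polynomial in $y$ of degree less than $s$ with coefficients in $\mathfrak b$, and $V$ is a unit of $\mathcal R[[y]]$.

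Weierstrass preparation now applies, by the usual argument. Let $\pi$ delete the terms of $y$-degree less than $s$ and divide by $y^s$. The map $Q\mapsto V^{-1}(1-\pi(QL))$ is a $\mathfrak b$-adic contraction. Its fixed point is congruent to $V^{-1}$ modulo $\mathfrak b$, so it is a unit, and it satisfies $\pi(QF')=1$. Hence
$$QF'=\big\langle G(\omega',x'),(1,y,\dots,y^s)\big\rangle\quad\text{for some }G\in\mathcal R^{s+1}.$$
Since $Q$ has absolute value one at every evaluation point, our star is a star for this polynomial.

*Step 3: eliminate $y$.* For each index $k$, consider the matrix with rows $z_i^k=u_iG(\omega_i',x_k')$. The linear functional $\ell_k(z)=w_k\langle z,(1,y_k,\dots,y_k^s)\rangle$ satisfies
$$|\ell_k(z_k^k)|_v=1,\qquad|\ell_k(z_i^k)|_v<1\quad(i\ne k).\tag{2}$$
The rank $\rho_k$ of this matrix lies between $1$ and $e$. Choose a $\rho_k\times\rho_k$ minor $m_k$ of largest absolute value, with row set $I_k$ and column set $J_k$.

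We claim that *every $\rho_k\times\rho_k$ minor of this matrix that omits row $k$ has absolute value less than $|m_k|_v$.* This is clear for a zero minor. For a nonzero minor, its row set $I$ indexes a basis of the row space, so $z_k^k=\sum_{i\in I}\gamma_iz_i^k$. By (2) and the ultrametric inequality, some $|\gamma_i|_v>1$. Replacing row $i$ by row $k$ multiplies the minor by $\pm\gamma_i$. The claim follows from the maximality of $m_k$.

At least a fraction $2^{-e}$ of the indices share one column set $J$. Put $\rho=|J|$. Among these indices, join distinct $j,k$ if $k\in I_j$ or $j\in I_k$. This graph has average degree at most $2e$. It therefore has an independent set $\mathcal J$ containing at least a fraction $1/(2e+1)$ of its vertices.

Using $\rho$ copies of the variables $\omega'$, define
$$\Phi(\omega^{(1)},\dots,\omega^{(\rho)},x')=\det\big(G_c(\omega^{(t)},x')\big)_{t\le\rho,\ c\in J}.$$
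For $j\in\mathcal J$, take the parameter $(\omega_i')_{i\in I_j}$ with weight $\prod_{i\in I_j}u_i$, and the point $x_j'$ with weight $1/m_j$. The weighted $(j,k)$ entry is the minor of the $k$-th matrix on rows $I_j$ and columns $J$, divided by $m_k$. Its absolute value is one if $j=k$. If $j\neq k$, then $k\notin I_j$, so the absolute value is less than one by the claim.

We have obtained a formal star for $\Phi$, which has $d-1$ $x$-variables. Only finitely many series $\Phi$ can arise, one for each $(s,\nu,J)$. By induction their stars have size at most some $N'$. The original star therefore has size at most $e^d2^e(2e+1)N'$. ∎

**Lemma A.2.** Let $f$ be smooth and tame, and let $\Theta,X$ be compact boxes. There are $N$ and $\Lambda>1$ such that $f$ has no $\Lambda$-star of size $N$ with all $\theta_i\in\Theta$ and $x_i\in X$.

*Proof.* It suffices to prove this on some box neighborhood of each point. Finitely many such boxes cover $\Theta\times X$, and a large star has many pairs $(\theta_i,x_i)$ in one of them.

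Move the point to the origin, and let $F\in\mathbb R[[\theta,x]]$ be the Taylor series of $f$ there. By Lemma A.1, choose $N$ such that $F$ has no formal star of size $N$.

Suppose that, for every $t\in(0,1)$, there is a $(1/t)$-star of size $N$ with all coordinates of $\theta_i,x_i$ in $[-t,t]$. By (F1), choose its points and weights as definable functions of $t$. The germs of the coordinates lie in $\mathfrak m$.

By Taylor's theorem, $f(\theta_i(t),x_j(t))$ differs from the value of the degree-$k$ Taylor polynomial by $O(t^{k+1})$, for every $k$. Its germ therefore equals $F(\theta_i,x_j)$ in $\mathbb K$. The weighted entries have absolute value $1$ on the diagonal, and at most $|t|_v=1/2$ elsewhere. This is a formal star of size $N$, a contradiction. So some $t$ gives the required neighborhood, with $\Lambda=1/t$. ∎

**Lemma A.3.** In the setting of Lemma A.2, there are $L$ and $\Lambda$ such that every finite family $g_i=c_if(\theta_i,\cdot)$ with $\theta_i\in\Theta$ has an index set $T$, of size at most $L$, with
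$$\max_i|g_i(x)|\le\Lambda\max_{i\in T}|g_i(x)|\qquad(x\in X).$$

*Proof.* Take $N,\Lambda$ from Lemma A.2. Let $M(x)=\max_i|g_i(x)|$. For each $x$ with $M(x)>0$, let
$$A_x=\{i:|g_i(x)|>M(x)/\Lambda\}.$$
We need a set of bounded size that meets every $A_x$.

For every finitely supported distribution of such points $x$, some index $i$ has $\Pr(i\in A_x)\ge N^{-2}$. Otherwise, draw $x_1,\dots,x_N$ independently, and let $i_j$ be the first maximizing index at $x_j$. For $j\ne k$, independence gives $\Pr(i_j\in A_{x_k})<N^{-2}$. So for some draw none of these events occurs. The weights $u_j=c_{i_j}$ and $w_k=1/M(x_k)$ then give a $\Lambda$-star of size $N$, which is impossible.

There are finitely many distinct sets $A_x$. By the minimax theorem, some distribution on the indices gives each of them mass at least $N^{-2}$. They are traces of the definable family of sets $\{(c,\theta):|cf(\theta,x)|>t\}$, indexed by $(x,t)$. Now (F3) gives $T$. ∎

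*Proof of Theorem 3.3.* **First, we control all derivatives up to order two at once.** Apply Lemma A.3 to the smooth tame function
$$\big(\theta,(x,\xi)\big)\mapsto\sum_{|\alpha|\le2}\xi_\alpha\partial_x^\alpha f(\theta,x),\qquad x\in[0,1]^d,\quad|\xi_\alpha|\le1 .$$
After relabeling, and allowing repetitions, we obtain $g_1,\dots,g_L$ with
$$\max_i\Big|\sum_\alpha\xi_\alpha\partial^\alpha g_i(x)\Big|\le\Lambda\max_{j\le L}\Big|\sum_\alpha\xi_\alpha\partial^\alpha g_j(x)\Big|.\tag{3}$$
By homogeneity, (3) holds for all real $\xi$. In particular, all the $g_i$ vanish wherever $g_1,\dots,g_L$ do. The rest of $Y$ is covered by the sets
$$Y_k=\{x\in Y:|g_k(x)|=\max_{j\le L}|g_j(x)|>0\},\qquad k\le L .$$

**Second, we reparametrize.** The graph of $(g_j/g_k)_{j\le L}$ over $Y_k$ lies in $[-1,1]^{d+L}$ and has dimension at most $q$. It belongs to a fixed definable family, indexed by $(c_j,\theta_j)_{j\le L}$. By (F4), it is covered by a bounded number of maps $(\varphi,\psi)$ from $(0,1)^q$, where $\psi_j=(g_j/g_k)\circ\varphi$.

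Fix one such map. For every index $i$ of the original family, put $h_i=(g_i/g_k)\circ\varphi$. For fixed $t$ and $|\beta|\le2$, the chain rule gives
$$\partial^\beta h_i(t)=\sum_{|\alpha|\le2}\xi_\alpha\partial^\alpha g_i(\varphi(t)),$$
with $\xi$ independent of $i$. Hence (3) yields
$$|\partial^\beta h_i(t)|\le\Lambda\max_{j\le L}|\partial^\beta\psi_j(t)|\le\Lambda\qquad\text{for every }i.\tag{4}$$

**Third, we approximate the envelope.** Let $H=\max_i|h_i|$, so that $H\ge h_k=1$. For each $t$, choose $h^t\in\{\pm h_i\}$ with $h^t(t)=H(t)$. Put $\kappa=q\Lambda/2$ and $v(t)=\nabla h^t(t)+2\kappa t$.

For points $t,t'$ with $\Delta=t'-t$, Taylor's theorem and (4) give
$$0\le H(t')-h^t(t')\le H(t')-H(t)-\nabla h^t(t)\cdot\Delta+\kappa\|\Delta\|^2,$$
$$0\le H(t)-h^{t'}(t)\le H(t)-H(t')+\nabla h^{t'}(t')\cdot\Delta+\kappa\|\Delta\|^2 .$$
Adding these, we get
$$H(t)-h^{t'}(t)\le\big(v(t')-v(t)\big)\cdot\Delta\le\tfrac14\big\|(v(t')+t')-(v(t)+t)\big\|^2.\tag{5}$$

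The points $v(t)+t$ lie in a cube of $\mathbb R^q$ whose size depends only on $q$ and $\Lambda$. Divide this cube into $O(\varepsilon^{-q/2})$ cells of diameter at most $2\sqrt\varepsilon$. For each occupied cell, choose one $t'$ that maps into it, and keep the index of $h^{t'}$.

By (5), every $t$ has a kept index $i$ with $|h_i(t)|\ge H(t)-\varepsilon\ge(1-\varepsilon)H(t)$. Multiplying by $|g_k(\varphi(t))|$ gives the required inequality at $\varphi(t)$. Let $T$ be the union of the kept indices over all $k\le L$ and all the maps. ∎

## B Proofs of the upper bounds in Theorems 3.2, 3.4 and 3.5

We apply Theorem 3.3 to $f((\theta,c),x)=s_\theta(x)-c$, where $c$ ranges over a compact interval containing all scores. If $I_\theta(A)$ has midpoint $c$ and half-length $\lambda$, then
$$\mathrm{dist}(s_\theta(x),I_\theta(A))>a|I_\theta(A)|\iff|s_\theta(x)-c|>(1+2a)\lambda.\tag{6}$$

**Lemma B.1.** In any finite sequence $x_1,x_2,\ldots$ of points of $Y$, at most $N_a=C(1+1/a)^{q/2}$ indices $j$ satisfy $x_j\notin\mathrm{Hull}_a(\{x_k:k\ne j\})$.

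*Proof.* Call such indices *exposed*. Taking $C\ge1$, we may assume that the sequence has at least two terms. For each exposed $j$, take $\theta_j,c_j$ from (6), and put
$$g_j=\frac{s_{\theta_j}-c_j}{|s_{\theta_j}(x_j)-c_j|}.$$
Then $|g_j(x_j)|=1$, and $|g_j(x_k)|<1/(1+2a)$ for $k\ne j$.

Apply Theorem 3.3 with $1-\varepsilon=1/(1+2a)$. At an exposed point $x_j$, only $g_j$ reaches a fraction $1-\varepsilon$ of the maximum. So $T$ contains every exposed index. Finally, $1/\varepsilon=1+1/(2a)$. ∎

*Proof of Theorem 3.2(i).* For fixed labels, hull membership is a closed condition in the sample and the input jointly. So the detector is measurable. Almost surely $S_k\subseteq\mathcal X_k$, and hence $\mathrm{Hull}_a(S_k)\subseteq\mathrm{Hull}_a(\mathcal X_k)$. This gives $R_O=0$.

Now add a fresh ID pair to the $n$ training pairs. If its input is rejected, then it is exposed among the points with its label. By Lemma B.1, at most $KN_a$ of the $n+1$ pairs have this property. The pairs are exchangeable, so
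$$R_I\le KN_a/(n+1).\tag{7}$$
This holds for every ID distribution on $Y$. Taking $Y=\mathcal X$ gives the exponent $d/2$. ∎

*Proof of Theorem 3.4.* Fix a class with $S_k\ne\emptyset$. For each $z\in\mathcal X_0\setminus\mathrm{Hull}_a(S_k)$, take $\theta_z,c_z,\lambda_z$ from (6), and put
$$g_z=\frac{s_{\theta_z}-c_z}{|s_{\theta_z}(z)-c_z|}.$$
Apply Theorem 3.3 with $1-\varepsilon=(1+a)/(1+2a)$. This gives a set $T_k$ of $O((1+1/a)^{d/2})$ of these points. Let class $k$ accept $x$ if
$$|s_{\theta_z}(x)-c_z|\le(1+a)\lambda_z\quad\text{for all }z\in T_k.$$
The rule accepts $x$ if some class does.

Class $k$ accepts all of $\mathrm{Hull}_{a/2}(S_k)$, so (7) gives $R_I\le KN_{a/2}/(n+1)$.

If $x\in\mathcal X_0\setminus\mathrm{Hull}_a(S_k)$, then $|g_x(x)|=1$. So some $z\in T_k$ has $|g_z(x)|\ge(1+a)/(1+2a)$. By (6), $|s_{\theta_z}(x)-c_z|>(1+a)\lambda_z$, and class $k$ rejects $x$. Hence $R_O=0$. ∎

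*Proof of the upper bound in Theorem 3.5.* Take $J=\lceil8\ln n\rceil$ disjoint blocks of the sample, each of size
$$b=\min\{\lfloor1/(4\eta)\rfloor,\lfloor n/J\rfloor\}.$$
Run the hull detector on each block, and accept if at least half of the blocks accept.

By (7) and Markov's inequality,
$$R_I\le\frac{2KN_a}{b+1}\le2KN_a(4\eta+J/n).$$

Fix an $(a,\eta)$-separated point $x$, with its sets $A_k$. With probability at least $1-b\eta\ge3/4$, every pair $(x',k)$ in a given block has $x'\in A_k$. That block then rejects $x$. The blocks are independent, so Hoeffding's inequality gives $R_O\le\exp(-J/8)\le1/n$. ∎

## C Proofs and remarks on the lower bounds and Theorem 3.1

Call disjoint finite sets $Z_1,\dots,Z_K\subset\mathcal X$, each with at least three points, *$a$-isolated* if $z\notin\mathrm{Hull}_a(Z_k\setminus\{z\})$ for every $k$ and every $z$ in their union $Z$.

**Lemma C.1.** If there are $a$-isolated sets with $|Z|=M$, then
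$$\mathfrak r_n(\mathcal D^a)\ge\tfrac1{24}\min\{1,M/n\},\qquad\mathfrak r_n(\mathcal D^{a,\eta})\ge\tfrac13\min\{1,M\eta\}.$$
If $M$ can be arbitrarily large, then $\mathfrak r_n(\mathcal D^a)=1/2$.

*Proof.* Give the points of $Z_k$ the label $k$. Fix $z_0\in Z$ and $0<p\le1/M$. For $z\ne z_0$, let $P_z$ give mass $p$ to each point of $Z\setminus\{z,z_0\}$ and the remaining mass to $z_0$. Together with the OOD distribution $\delta_z$, this is a domain in $\mathcal D^a$.

Let an algorithm have worst-case risk $R$, and let $z,z',z_0$ be distinct. Every sample that avoids both $z$ and $z'$ has the same probability under $P_z$ and $P_{z'}$. Under $P_{z'}$, the sample avoids $z$ with probability $(1-p)^n$, and $z'$ is rejected with probability at least $1-R$. So under $P_z$, the point $z'$ is rejected with probability at least $(1-p)^n-R$. Summing over $z'$ gives
$$R\ge(M-2)\,p\,\big((1-p)^n-R\big).$$

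Take $p=\min\{1/M,1/(2n)\}$, so that $(1-p)^n\ge1/2$. Then either $R\ge1/4$ or $R\ge(M-2)p/4\ge Mp/12$. This proves the first bound. Taking $p=1/M$ and letting $M\to\infty$ gives $R\ge1/2$, which a coin flip attains.

For the second bound, give ID mass $p=\min\{\eta,1/M\}$ to every $z\ne z_0$, and the rest to $z_0$. Let outliers be uniform on $Z\setminus\{z_0\}$. The sets $A_k=Z_k\setminus\{z\}$ show that each outlier $z$ is $(a,\eta)$-separated. Every algorithm has $R_I\ge(M-1)p(1-R_O)$. Hence $R\ge(M-1)p/2\ge Mp/3$. ∎

In the next two constructions, the attention output matrices are zero, and so are all weights of the blocks after the first. All $K$ logits are equal, so the energy score is their common value plus $\log K$. The inequality that defines the hull is unchanged by a nonconstant affine transformation of the score.

**Lemma C.2.** Under the assumptions of Theorem 3.2(ii) on the architecture, for every $a\ge0$, $z\in\mathcal X$ and nonempty $A\subseteq\mathcal X$,
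$$\mathrm{dist}(z,A)>2\sqrt a\,\sup_{x\in A}\|x-z\|\quad\Longrightarrow\quad z\notin\mathrm{Hull}_a(A).$$

*Proof.* Choose $b\in(-B,B)$ with $\sigma''(b)\ne0$, and a small $\zeta\in(0,B)$. Using the position encoding, embed token $t$ as $(\zeta(x_t-z_t),0)$.

For each of the $\hat d_0$ input coordinates, use two neurons with input weights $\pm\zeta$ and bias $b$. Write their outputs, with weight $\zeta$, to a spare coordinate. Let the readout sum this coordinate over the tokens, again with weights $\zeta$. The score is then a nonconstant affine function of
$$\rho(x)=\sum_{i,t}\chi(x_{it}-z_{it}),\qquad\chi(u)=\frac{\sigma(b+\zeta^2u)+\sigma(b-\zeta^2u)-2\sigma(b)}{\zeta^4\sigma''(b)}.$$
For small $\zeta$, we have $u^2/2\le\chi(u)\le2u^2$ on $[-1,1]$.

Put $\gamma=\mathrm{dist}(z,A)$ and $\Gamma=\sup_{x\in A}\|x-z\|$. Then $\rho(z)=0$ and $\rho(A)\subseteq[\gamma^2/2,2\Gamma^2]$. The hypothesis says that $\gamma^2/2>a\cdot2\Gamma^2$, so this score excludes $z$ from the hull. ∎

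*Proof of Theorem 3.2(ii) and of the lower bound in Theorem 3.5.* Let $\nu=\lfloor1/(3\sqrt{ad})\rfloor$, which is at least $2$. For small $\delta$, choose $K$ cubes of side $\delta$ in $\mathcal X$, at mutual distance at least $\delta\sqrt d$. Let $Z_k$ be the grid of spacing $\delta/\nu$ in the $k$-th cube. It has $(\nu+1)^d\ge(9ad)^{-d/2}$ points.

Let $z\in Z$ and $A=Z_k\setminus\{z\}$. If $z\in Z_k$, then $\gamma/\Gamma\ge1/(\nu\sqrt d)\ge3\sqrt a$. Otherwise $\gamma/\Gamma\ge1/2>2\sqrt a$. By Lemma C.2 the grids are $a$-isolated, and Lemma C.1 gives both bounds. ∎

**Lemma C.3.** Let $\sigma$ be tame. Suppose that $\sigma$ is not $C^k$ on any neighborhood of some $t_0\in(-B,B)$, and that $l\ge1$, $\hat d\ge2$ and $r\ge k+2$. Let $A$ be finite, and suppose that no point of $A$ has the same first coordinate as $z$. Then $z\notin\mathrm{Hull}_a(A)$ for every $a\ge0$.

*Proof.* By (F1), choose $\delta>0$ such that $\sigma$ is $C^{k+1}$ on $(t_0-2\delta,t_0+2\delta)\setminus\{t_0\}$. Define the difference quotient
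$$D_h(t)=h^{-(k+1)}\sum_{j=0}^{k+1}(-1)^{k+1-j}\binom{k+1}j\sigma(t+jh).$$
As $h\downarrow0$, it converges to $\sigma^{(k+1)}$ in the sense of distributions. If it stayed bounded on $[t_0-\delta,t_0+\delta]$, this derivative would be a bounded function near $t_0$. Then $\sigma$ would be $C^k$ near $t_0$, contrary to assumption.

So there are $h_\nu\downarrow0$ and $t_\nu\in[t_0-\delta,t_0+\delta]$ with $|D_{h_\nu}(t_\nu)|\to\infty$. Away from $t_0$ the quotients are locally uniformly bounded. Hence $t_\nu\to t_0$, and $D_{h_\nu}(t_\nu+u)$ stays bounded for each fixed $u$ with $0<|u|\le\delta$.

Choose $\zeta\in(0,B)$ with $\zeta^2\le\delta$. Embed $\zeta(x_{11}-z_{11})$ in one coordinate of the first token. Use $k+2$ neurons with input weight $\zeta$ and biases $t_\nu+jh_\nu$. These biases lie in $(-B,B)$ for large $\nu$. Write a small multiple of the signed binomial sum of the neurons to a second coordinate, and read out the first token.

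The score is a nonconstant affine function of $D_{h_\nu}(t_\nu+\zeta^2(x_{11}-z_{11}))$. As $\nu\to\infty$, this quantity stays bounded on $A$ and diverges at $z$. For large $\nu$ it therefore excludes $z$ from $\mathrm{Hull}_a(A)$. ∎

*Proof of Theorem 3.1.* **First**, sufficiency is Theorem 3.2(i).

**Second**, we prove necessity. If $\sigma$ is not smooth, then for some $k$ and $t_0$ it is not $C^k$ on any neighborhood of $t_0$. Take $B>|t_0|$, $\hat d\ge2$ and $r\ge k+2$. By Lemma C.3, points with distinct first coordinates give arbitrarily large $a$-isolated sets. For ReLU, $k=1$ and $t_0=0$.

If $\sigma$ is smooth and $a=0$, take an architecture as in Theorem 3.2(ii). By Lemma C.2, any disjoint finite sets of at least three points are $0$-isolated.

In both cases Lemma C.1 gives $\mathfrak r_n(\mathcal D^a)=1/2$. ∎

**Remark C.4** (The other hypotheses are needed). Each of the following changes produces arbitrarily large $a$-isolated sets for every $a$, and hence risk $1/2$.

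1. *Unbounded weights.* For GELU and SiLU, $\sigma(Mt)/M\to\mathrm{ReLU}(t)$ as $M\to\infty$. The separations in Lemma C.3 are strict and involve finitely many points, so they persist for large $M$.

2. *A smooth activation that is not tame.* Let $\sigma(t)=\exp(-1/t)$ for $t>0$, and $\sigma(t)=0$ otherwise. For $\hat d_0\ge2$, put the first tokens of the points of $Z$ on a circle. One neuron can be positive at any chosen point and zero at all the others. Every o-minimal structure that is not polynomially bounded defines this activation (Miller, 1994), so Theorem 3.3 fails in every such structure.

3. *The maximum-logit score.* Let $K\ge2$, $\hat d\ge\hat d_0\ge2$ and $M>1+a$. Take points whose first two coordinates are $(M^{j-N},M^{-j})$, for $0\le j\le N$. To isolate point $i$, use the linear logits $-\zeta M^{N-i}x_{11}$ and $-\zeta M^ix_{21}$ with small $\zeta>0$, repeating them if $K>2$. Their maximum is $-\zeta$ at point $i$ and lies in $[-\zeta/M,0]$ at every other point. This example is in the spirit of Har-Peled (2004).

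**Remark C.5** (Other architectures). The upper bounds use only that the score is smooth and tame in the weights and the input. They therefore also cover gated SiLU layers, causal masks, rotary encodings, and layer or RMS normalization with a positive stabilizing constant, at any fixed context length.
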